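# Polynomial Oracle Complexity of an Anchored Newton Algorithm for Smooth Pseudomonotone Variational Inequalities in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Bregman algorithms for pseudomonotone variational inequalities rely on a uniformly convex function, and their known rates deteriorate with the geometry of the space. We show that this dependence can be removed for smooth operators. Let $C$ be a bounded closed convex subset of any reflexive Banach space. Let $A$ be pseudomonotone and bounded on $C$, with a bounded $\nu$-Hölder derivative, $0<\nu\le1$. We give a Newton algorithm that finds a point with gap at most $\varepsilon$ after a number of evaluations of $A$ and $A'$ that is polynomial in $1/\varepsilon$. The bound depends only on $\nu$, the diameter of $C$ and the bounds on $A$. Each iteration solves a monotone affine variational inequality, whose cost is not counted. The exponent is large (26, up to logarithms, for $\nu=1$) and is not claimed to be optimal. No such polynomial bound holds if $A$ is only Lipschitz continuous, or if pseudomonotonicity is weakened to the Minty condition.

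**MSC:** 47J20; 47J25; 65K15; 90C60

**Keywords:** variational inequality; pseudomonotone operator; Newton method; oracle complexity; Banach spaces

## 1. Introduction

In this paper $E$ is a real reflexive Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. Given $A:C\to E^*$, the *variational inequality* of Stampacchia [1] asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

Its solution set is written $VI(C,A)$. The operator $A$ is *pseudomonotone* on $C$, in the sense of Karamardian [2], if

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0,\quad\forall x,y\in C.$$

For bounded $C$, accuracy is measured by the *gap function*

$$g(x)=\max_{y\in C}\langle Ax,x-y\rangle,\quad x\in C,$$

which is nonnegative and vanishes exactly on $VI(C,A)$.

The classical algorithms for (1.1) are those of Korpelevich [3] and Tseng [4]. In 2024, Inkrong, Cholamjiak, Wattanawitoon and Witthayarat [5] combined Tseng's method with the step size of Yang et al. [6] and a Halpern anchor $u$ [7]:

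$$\begin{cases}
y_n=\Pi_C^f\nabla f^{-1}(\nabla f(x_n)-\gamma_nAx_n),\\
z_n=\nabla f^{-1}(\nabla f(y_n)-\gamma_n(Ay_n-Ax_n)),\\
x_{n+1}=\nabla f^{-1}(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(z_n)).
\end{cases} \tag{1.2}$$

Here $\Pi^f_C$ is the Bregman projection. Their aim was to treat Lipschitz pseudomonotone operators in reflexive Banach spaces. However, $f$ has to be strongly convex, and a continuous uniformly convex function exists only on a superreflexive space [8].

The known rates carry a similar restriction. Most of them use pseudomonotonicity only through the *Minty condition*: some $x^*\in C$ satisfies $\langle Ax,x-x^*\rangle\ge0$ for all $x\in C$. In 2015, Dang and Lan [9] obtained the complexity $O(\varepsilon^{-2})$, with constants that depend on a smooth strongly convex kernel. In 2021, Diakonikolas et al. [10] obtained $O(\varepsilon^{-\max\{p,2\}})$ for unconstrained problems in $\ell_p$, so the exponent grows with $p$. The higher-order method of Lin and Jordan [11] is Euclidean, as are the optimal higher-order methods for monotone operators [12, 13]. The algorithm of Anagnostides et al. [14] has a cost polynomial in the dimension and in $\log(1/\varepsilon)$.

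This leads to the following question.

*Can pseudomonotone variational inequalities be solved at a polynomial rate in every reflexive Banach space, with no Bregman function?*

We prove that they can when $A'$ is bounded and Hölder continuous and may be evaluated. We keep the anchor $u\in C$ of (1.2), but use it to shrink the feasible set. The iteration has the form

$$x_{n+1}=x_n+\gamma_n(v_n-x_n),\qquad v_n\in(1-r_n)u+r_nC, \tag{1.3}$$

where $v_n$ solves a monotone affine variational inequality and $r_n$ increases slowly towards $1$. Theorem 3.1 bounds the number of iterations independently of the space and of the shape of $C$. To our knowledge, it is the first such bound for pseudomonotone operators. In Hilbert spaces the bounds quoted above are much better than ours.

Theorem 4.1 shows that both main hypotheses are needed. On cubes in $\ell_\infty^n$, merely Lipschitz pseudomonotone operators require $\exp(c/\varepsilon)$ evaluations, and smooth operators with the Minty condition require $\exp(c/\sqrt\varepsilon)$.

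The closest earlier work concerns convex and monotone problems. Doikov and Nesterov [15] used contracting Newton steps to obtain geometry-free rates for convex minimization. For monotone operators the gap decreases along Newton directions [16] and along the best response dynamics [17]. For a pseudomonotone operator this argument leaves an uncontrolled factor at every step. Our new ingredient, Lemma 3.3, shows that these factors almost telescope. Its proof uses a two-sided perturbation in the spirit of Glaeser's inequality [18], together with Saaty's observation [19] that the Perron root detects the consistency of a reciprocal matrix.

## 2. Preliminaries

We work under the following conditions, where $M>0$ and $0<\nu\le1$.

**(A1)** $E$ is reflexive, and $C\subset E$ is nonempty, closed and convex, with $\operatorname{diam}C\le1$.

**(A2)** $A$ is Fréchet differentiable on an open set containing $C$ and is pseudomonotone on $C$.

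**(A3)** For all $x,y\in C$,
$$\|Ax\|\le M,\qquad\|A'(x)\|\le M,\qquad\|A'(x)-A'(y)\|\le M\|x-y\|^\nu .$$

Any bounded set satisfies the diameter condition after the norm is rescaled. Dividing $A$ and $\varepsilon$ by $M$ and translating, **we assume in the proofs that $M=1$ and that the anchor is $u=0\in C$.** Then $rC\subset C$ for $0<r\le1$. Points of $rC$, and differences of such points, have norm at most $r$. Moreover,

$$\|Ay-Ax\|\le\|y-x\|,\qquad\|Ay-Ax-A'(x)(y-x)\|\le\|y-x\|^{1+\nu}. \tag{2.1}$$

**Definition 2.1.** For $x\in rC$ put

$$S(x)=-\langle Ax,x\rangle,\qquad G_r(x)=\max_{y\in rC}\langle Ax,x-y\rangle .$$

If $S(x)>0$, put $q_r(x)=G_r(x)/S(x)$, and for $d\in E$ define

$$c_x(d)=\frac{\langle A'(x)x,d\rangle}{S(x)},\qquad
\psi_x(d)=c_x(d)+\frac{\langle A'(x)d,x\rangle}{S(x)}+\frac{\langle Ax,d\rangle\langle A'(x)x,x\rangle}{S(x)^2},$$

$$J_xd=A'(x)d+\psi_x(d)\,Ax .$$

The function $S$ is $2$-Lipschitz on $C$, and $S\le r$ on $rC$. Let $H(x)=\max_{y\in C}\langle-Ax,y\rangle$. Then $G_r+S=rH$ and $g=H-S$. Hence, when $S(x)>0$,

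$$1+q_r(x)=\frac{rH(x)}{S(x)},\qquad g(x)=\frac{S(x)}r\bigl(1+q_r(x)-r\bigr)\le1+q_r(x)-r. \tag{2.2}$$

**Lemma 2.2.** ([20, Chapter III]) *A continuous monotone operator on a nonempty bounded closed convex subset of a reflexive Banach space has a solution to its variational inequality.*

The next property is known as proper quasimonotonicity [21].

**Lemma 2.3.** *If $z_1,\dots,z_m\in C$ and $y\in\operatorname{conv}\{z_1,\dots,z_m\}$, then $\langle Az_i,y-z_i\rangle\le0$ for some $i$.*

*Proof.* Otherwise pseudomonotonicity gives $\langle Ay,y-z_i\rangle>0$ for every $i$. Averaging with the weights that represent $y$ gives $0>0$. ∎

We also need a form of the differential criterion for pseudomonotonicity [22].

**Lemma 2.4.** *Let $0<r<1$, $x\in rC$ and $S(x)>0$. Then $\langle J_xd,d\rangle\ge0$ for all $d\in rC-rC$.*

*Proof.* Write $d=y-z$ with $y,z\in rC$. Put $\alpha=\langle Ax,d\rangle/S(x)$ and $h=d+\alpha x$. Direct expansion gives

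$$\langle Ax,h\rangle=0,\qquad\langle J_xd,d\rangle=\langle A'(x)h,h\rangle .$$

Suppose first that $x=(1-\lambda)\bar x+\lambda z$ with $\bar x\in rC$ and $0<\lambda<1$. For small $t>0$, the point $x+th$ is a nonnegative combination of $\bar x,y,z$ with total weight $1+t\alpha\le1/r$. It therefore lies in $C$. Pseudomonotonicity gives $\langle A(x+th),h\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$, we obtain $\langle A'(x)h,h\rangle\ge0$.

For general $x$, apply this to $(1-\lambda)x+\lambda z$ and let $\lambda\downarrow0$. ∎

## 3. Main Result

Fix $0<\varepsilon<1$ and put $\kappa=2/\varepsilon$, $\Lambda=10^9$ and $K=\Lambda\kappa$. Define

$$\tau=K^{-2/\nu},\quad\sigma=\Bigl(\frac\tau K\Bigr)^{2/\nu},\quad\delta=\frac{\sigma\tau^2}K,\quad\beta=\frac\delta K,\quad\gamma=\Bigl(\frac\beta{K^2}\Bigr)^{1/\nu}. \tag{3.1}$$

Thus $\gamma\le\gamma^\nu=\delta/K^3$ and $\beta<\delta<\sigma<\tau\le K^{-2}$. The algorithm uses only $\beta$ and $\gamma$ from this list.

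**Algorithm 1:**

Evaluate $A$ at $0$, and stop if $g(0)\le\varepsilon$. Otherwise let $w$ minimize $\langle A0,\cdot\rangle$ over $C$. Set $r=\beta\varepsilon/4$, $x_1=rw$ and $n=1$.

**Step 1.** Evaluate $Ax_n$ and $A'(x_n)$. If $g(x_n)\le\varepsilon$, stop and return $x_n$.

**Step 2.** If $q_r(x_n)\le\beta/2$, replace $r$ by $(1+\beta/4)r$.

**Step 3.** Find $v_n\in rC$ such that

$$\langle Ax_n+\gamma J_{x_n}(v_n-x_n),\,y-v_n\rangle\ge-\gamma^{1+\nu}r^2,\quad\forall y\in rC. \tag{3.2}$$

**Step 4.** Compute

$$\gamma_n=\frac\gamma{1+\gamma\psi_{x_n}(v_n-x_n)},\qquad x_{n+1}=x_n+\gamma_n(v_n-x_n).$$

Increase $n$ by one and return to Step 1.

We shall see that $r<1$ and $S(x_n)>0$ throughout. By Lemmas 2.2 and 2.4, (3.2) is then a solvable monotone affine problem. It requires no further evaluation of $A$.

**Theorem 3.1.** *Assume (A1)–(A3), and let $0<\varepsilon<M$. Algorithm 1, applied to $A/M$ with tolerance $\varepsilon/M$, is well defined. It returns $x\in C$ with $\max_{y\in C}\langle Ax,x-y\rangle\le\varepsilon$ after at most*

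$$B_\nu\Bigl(\frac M\varepsilon\Bigr)^{\rho(\nu)}\log^2\frac{eM}\varepsilon,\qquad\rho(\nu)=2+\frac{10}\nu+\frac{10}{\nu^2}+\frac4{\nu^3},$$

*evaluations of $A$ and $A'$. The constant $B_\nu$ depends only on $\nu$.*

We prepare the proof with four lemmas, in which $r\in(0,1-\varepsilon/2]$ is fixed. A point $x\in rC$ is called *flat* if

$$S(x)\ge r/\kappa\qquad\text{and}\qquad q_r(x)\le\delta .$$

If $S(x)>0$ and $g(x)>\varepsilon$, then $H(x)>\varepsilon$. So (2.2) gives

$$x\in rC,\quad S(x)>0,\quad q_r(x)\le\delta,\quad g(x)>\varepsilon\quad\Longrightarrow\quad x\text{ is flat}. \tag{3.3}$$

For flat $x$, consider the affine function

$$\varphi_x(y)=1+c_x(y-x).$$

It satisfies $\varphi_x(x)=1$ and $|\varphi_x(y)-1|\le\kappa$ on $rC$. Finally, put $\omega=\delta/\sigma+14\kappa\sigma^\nu$ and $\eta=8\kappa\omega$. By (3.1),

$$\omega\le2\tau^2/K,\qquad\eta\le16\tau^2/\Lambda. \tag{3.4}$$

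**Lemma 3.2.** *Let $x_1,\dots,x_m$ be any flat points and let $y=\sum_i\theta_ix_i$ be a convex combination of them. Then*

$$\sum_i\theta_i\xi_i\le\max_i\xi_i\varphi_{x_i}(y)+\omega,\quad\forall\xi\in[-1,1]^m. \tag{3.5}$$

*Proof.* Put $s_i=\sigma\xi_i$, $\bar s=\sum_i\theta_is_i$ and $z_i=x_i/(1+s_i)$. Since $r\le1-\sigma$, each $z_i$ belongs to $C$, whatever the sign of $s_i$. The point

$$\hat y=\frac y{1+\bar s}=\sum_i\frac{\theta_i(1+s_i)}{1+\bar s}\,z_i$$

is a convex combination of the $z_i$, and $(1+\bar s)(\hat y-z_i)=y-x_i+(s_i-\bar s)z_i$. By Lemma 2.3, some index $i$ satisfies

$$\langle Az_i,y-x_i\rangle+(\bar s-s_i)S(z_i)\le0. \tag{3.6}$$

We have $\|z_i-x_i\|\le2\sigma r$ and $\|z_i-x_i+s_ix_i\|\le2\sigma^2r$. Therefore

$$\|Az_i-Ax_i+s_iA'(x_i)x_i\|\le6\sigma^{1+\nu}r,\qquad|S(z_i)-S(x_i)|\le4\sigma r .$$

Flatness gives $\langle Ax_i,y-x_i\rangle\ge-\delta S(x_i)$. Insert these estimates in (3.6) and divide by $S(x_i)\ge r/\kappa$. We obtain

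$$-\delta-s_ic_{x_i}(y-x_i)+\bar s-s_i-14\kappa\sigma^{1+\nu}\le0 .$$

Division by $\sigma$ gives (3.5). ∎

**Lemma 3.3.** *For any flat points $x,y,z$, we have $\varphi_x(y)\ge1/(8\kappa)$ and*

$$\bigl|\log\varphi_x(y)+\log\varphi_y(z)-\log\varphi_x(z)\bigr|\le\frac\tau{100}. \tag{3.7}$$

*Proof.* First, we prove the lower bound. Apply (3.5) to the pair $(y,x)$ with $\theta=(\frac12,\frac12)$ and $\xi=(\frac1{4\kappa},1)$:

$$\frac1{8\kappa}+\frac12\le\max\Bigl\{\frac{1+\varphi_y(x)}{8\kappa},\ \frac{1+\varphi_x(y)}2\Bigr\}+\omega .$$

Since $\varphi_y(x)\le2\kappa$ and $\omega<1/4$, the maximum must be the second entry. Hence $\varphi_x(y)\ge\frac1{4\kappa}-2\omega\ge\frac1{8\kappa}$.

Next, let $x_1,\dots,x_m$ be flat and put $P_{ij}=\varphi_{x_i}(x_j)>0$. By Perron's theorem, $P\theta=\lambda\theta$ for some $\lambda>0$ and some positive vector $\theta$ with $\sum_i\theta_i=1$. At $\bar y=\sum_j\theta_jx_j$, the affine functions $\varphi_{x_i}$ take the values

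$$\varphi_{x_i}(\bar y)=\lambda\theta_i\ge1/(8\kappa).$$

Use (3.5) once with $\xi_i=1/(8\kappa\lambda\theta_i)$ and once with the opposite vector. This gives

$$|m/\lambda-1|\le\eta. \tag{3.8}$$

For $m=2$ we have $\lambda=1+\sqrt{P_{12}P_{21}}$. Thus every pair of flat points satisfies

$$\sqrt{P_{12}P_{21}}\ge1-2\eta. \tag{3.9}$$

Now take $(x_1,x_2,x_3)=(x,y,z)$ and put $Q_{ij}=P_{ij}\theta_j/\theta_i$. Each row of $Q$ has sum $\lambda$, and $\lambda\le3+4\eta$ by (3.8). Since $Q_{ii}=1$,

$$\sum_{i<j}(Q_{ij}+Q_{ji})\le6+12\eta .$$

By (3.9), each of the three summands is at least $2-4\eta$. Hence each is at most $2+20\eta$. For $a=\sqrt{Q_{ij}}$ and $b=\sqrt{Q_{ji}}$, (3.9) also gives $a+b\ge2\sqrt{ab}\ge2-4\eta$. Consequently

$$(a-1)^2+(b-1)^2\le28\eta,$$

and so $|\log Q_{ij}|\le24\sqrt\eta$. Finally, $P_{12}P_{23}/P_{13}=Q_{12}Q_{23}/Q_{13}$. By (3.4), the left side of (3.7) is at most $72\sqrt\eta\le288\tau/\sqrt\Lambda\le\tau/100$. ∎

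**Lemma 3.4.** *If $x_n$ is flat, then Steps 3 and 4 are well defined, $\gamma/2\le\gamma_n\le2\gamma$, $x_{n+1}\in rC$ and $S(x_{n+1})\ge S(x_n)/2$. Moreover,*

$$q_r(x_{n+1})\le q_r(x_n)\exp\Bigl(-\tfrac34\gamma_n-c_{x_n}(x_{n+1}-x_n)\Bigr)+18\kappa\gamma_n^{1+\nu}. \tag{3.10}$$

*Proof.* Write $x=x_n$, $x^+=x_{n+1}$, $v=v_n$, $d=v-x$, $t=\gamma_n$, $S=S(x)$ and $\psi=\psi_x(d)$. We have $|\psi|\le2\kappa+\kappa^2$, so $\gamma|\psi|\le1/2$. This gives the bounds on $t$ and shows that $x^+\in rC$. Also $|S(x^+)-S|\le2tr\le S/2$.

Put $a=Ax+tA'(x)d$. The choice of $t$ gives

$$Ax+\gamma J_xd=(1+\gamma\psi)a,\qquad(1+\gamma\psi)^{-1}=1-t\psi .$$

Hence (3.2) implies

$$\langle a,v-y\rangle\le8t^{1+\nu}r^2,\quad\forall y\in rC, \tag{3.11}$$

and Lemma 2.4 implies $\langle a,-d\rangle\le(1-t\psi)G_r(x)$. We also have $x^+-v=-(1-t)d$ and $\|Ax^+-a\|\le(tr)^{1+\nu}$. Together these give

$$G_r(x^+)\le(1-t)(1-t\psi)G_r(x)+9t^{1+\nu}r^2. \tag{3.12}$$

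Let $\alpha=\langle Ax,d\rangle/S$ and $b=\langle A'(x)d,x\rangle/S$, so that $|b|\le\kappa$. Flatness gives $\alpha\ge-\delta$. Taking $y=x$ in (3.11) gives $\alpha\le9\kappa t\le\delta$. Thus, by the definition of $\psi_x$,

$$|\psi-c_x(d)-b|\le\kappa\delta. \tag{3.13}$$

Expanding $S(x^+)=-\langle Ax^+,x+td\rangle$ by (2.1), we obtain

$$S(x^+)/S=1-t(b+\zeta),\qquad|\zeta|\le|\alpha|+2\kappa t^\nu\le\delta+2\kappa t^\nu .$$

Since $\log(1-s)\ge-s-s^2$ for $|s|\le1/2$, it follows that

$$S/S(x^+)\le\exp\bigl(t(b+\zeta)+4\kappa^2t^2\bigr).$$

Divide (3.12) by $S(x^+)\ge r/(2\kappa)$ and use (3.13):

$$q_r(x^+)\le q_r(x)\exp\Bigl(-t-tc_x(d)+t\bigl(\kappa\delta+\delta+2\kappa t^\nu+4\kappa^2t\bigr)\Bigr)+18\kappa t^{1+\nu}.$$

By (3.1), $\kappa\delta+\delta+2\kappa t^\nu+4\kappa^2t\le1/4$. This proves (3.10). ∎

In a single step, the term $c_{x_n}(x_{n+1}-x_n)$ in (3.10) is bounded only by $\kappa\gamma_n$, which can outweigh the gain $\frac34\gamma_n$. The next lemma shows that it cannot do so for long.

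**Lemma 3.5.** *Let $x_j,\dots,x_k$ be consecutive flat iterates, generated with the same $r$, and let $T=\sum_{i=j}^{k-1}\gamma_i$. Then*

$$\sum_{i=j}^{k-1}c_{x_i}(x_{i+1}-x_i)\ge-\log(9\kappa)-\frac T4. \tag{3.14}$$

*Proof.* Let $x,x'$ be flat with $\|x-x'\|\le\tau r$. Then

$$\|A'(x)x-A'(x')x'\|\le2\tau^\nu r,\qquad\Bigl|\frac1{S(x)}-\frac1{S(x')}\Bigr|\le\frac{2\kappa^2\tau}r .$$

It follows that

$$\|c_x-c_{x'}\|\le2\kappa\tau^\nu+2\kappa^2\tau\le4\Lambda^{-2}\le1/100. \tag{3.15}$$

Divide the steps $j,\dots,k-1$ into blocks of $\lfloor\tau/(2\gamma)\rfloor$ consecutive steps, where the last block may be shorter. The sum of the $\gamma_i$ is at most $\tau$ over each block and at least $\tau/8$ over each full block. So there are at most $1+8T/\tau$ blocks.

Consider a block leading from $x_a$ to $x_b$. We use (3.15), then the inequality $s-1\ge\log s$, and then (3.7):

$$\begin{aligned}
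\sum_{i=a}^{b-1}c_{x_i}(x_{i+1}-x_i)&\ge c_{x_a}(x_b-x_a)-\frac\tau{100}\\
&\ge\log\varphi_{x_a}(x_b)-\frac\tau{100}\\
&\ge\log\varphi_{x_j}(x_b)-\log\varphi_{x_j}(x_a)-\frac\tau{50}.
\end{aligned}$$

Summing over the blocks, the left side of (3.14) is at least $\log\varphi_{x_j}(x_k)-(\tau+8T)/50$. The bound $\varphi_{x_j}(x_k)\ge1/(8\kappa)$ now gives (3.14). ∎

*Proof of Theorem 3.1.* Assume $g(0)>\varepsilon$. For the initial value $r=\beta\varepsilon/4$, (2.1) and the choice of $w$ give

$$S(x_1)\ge rg(0)-r^2\ge r\varepsilon/2,\qquad G_r(x_1)\le r^2 .$$

Thus $q_r(x_1)\le\beta/2$, and at $n=1$ the algorithm either stops or enlarges $r$. Call the iterations from one enlargement until the next enlargement, or until termination, a *phase*.

First, we examine the start of a phase. Just before $r$ is enlarged at an iterate $x$ with $S(x)>0$, we have $g(x)>\varepsilon$ and $q_r(x)\le\beta/2$. By (2.2), $r<1-\varepsilon+\beta/2$. After the enlargement, therefore,

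$$r\le1-\varepsilon/2,\qquad q_r(x)\le(1+\beta/2)(1+\beta/4)-1\le\beta .$$

By (3.3), $x$ is flat for the new value of $r$.

Next, we bound the length of a phase. Renumber its iterates as $x_0,x_1,\dots$, and write $q_k=q_r(x_k)$ and $T_k=\sum_{i<k}\gamma_i$. Suppose that $x_0,\dots,x_k$ are flat. Iterating (3.10) and applying (3.14) to each resulting product gives

$$q_k\le9\kappa\beta e^{-T_k/2}+162\kappa^2\sum_{j<k}\gamma_j^{1+\nu}e^{-(T_k-T_{j+1})/2}.$$

Here $\gamma_j^\nu\le2\gamma^\nu=2\beta/K^2$, and

$$\sum_{j<k}\gamma_je^{-(T_k-T_{j+1})/2}\le e^\gamma\int_0^\infty e^{-s/2}\,ds\le3 .$$

Hence

$$q_k\le9\kappa\beta e^{-T_k/2}+\frac\beta4. \tag{3.16}$$

In particular, $q_k\le10\kappa\beta\le\delta/4$. If the phase continues, Lemma 3.4 gives $S(x_{k+1})>0$ and

$$q_{k+1}\le2q_k+72\kappa\gamma\le\delta .$$

By (3.3), either the algorithm stops at $x_{k+1}$ or this point is flat. By induction, every step is well defined, and (3.16) holds at every iterate of the phase at which the algorithm does not stop.

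We have $T_k\ge k\gamma/2$ and $K\ge36\kappa$. So (3.16) gives $q_k\le\beta/2$ as soon as $k\ge4\gamma^{-1}\log K$. Each phase therefore has at most $\lceil4\gamma^{-1}\log K\rceil$ iterations.

Finally, $r$ starts at $\beta\varepsilon/4$, stays below $1$, and is multiplied by $1+\beta/4$ in each phase. There are thus $O(\beta^{-1}\log(1/\beta))$ phases. By (3.1),

$$\beta^{-1}=K^{2+6/\nu+4/\nu^2},\qquad\gamma^{-1}=K^{4/\nu+6/\nu^2+4/\nu^3}.$$

The algorithm stops after $O_\nu(K^{\rho(\nu)}\log^2K)$ iterations, each of which uses one evaluation of $A$ and one of $A'$. ∎

Unbounded feasible sets, which are allowed in [5], are covered when the distance to a solution can be estimated.

**Corollary 3.6.** *Let $C$ be a closed convex subset of a reflexive Banach space, and let $u\in C$ and $R>0$. Suppose that some $x^*\in VI(C,A)$ satisfies $\|x^*-u\|\le R$. Assume that (A2) and (A3) hold on $C_0=\{x\in C:\|x-u\|\le2R\}$ for the norm $\|\cdot\|/(4R)$, and let $0<\varepsilon<M$. Then, within the bound of Theorem 3.1, Algorithm 1 on $C_0$ returns $x$ with*

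$$\langle Ax,x-y\rangle\le\varepsilon\max\Bigl\{1,\frac{\|y-x^*\|}R\Bigr\},\quad\forall y\in C .$$

*In particular, $\|Ax\|\le\varepsilon/R$ if $C=E$.*

*Proof.* Let $1/t=\max\{1,\|y-x^*\|/R\}$. Then $(1-t)x^*+ty\in C_0$, so

$$(1-t)\langle Ax,x-x^*\rangle+t\langle Ax,x-y\rangle\le\varepsilon .$$

The first term is nonnegative by pseudomonotonicity, which proves the inequality. If $C=E$, take $y=x^*-sh$ with $\|h\|=1$, divide by $s$ and let $s\to\infty$. ∎

## 4. Necessity of the Assumptions

In this section an algorithm may be randomized and may use any *local oracle*. This means that the answer at $x\in C$ depends only on the germ of $A$ at $x$. Values and derivatives of all orders are examples. The proof uses the standard chain technique of Nemirovski and Yudin [23]; see [24] for smooth convex problems on cubes.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\varepsilon$, and for each class below, there is an $n$ such that, on $C=[-1,1]^n$ with the norm $\frac12\|\cdot\|_\infty$, finding a point with $g\le\varepsilon$ with probability at least $1/2$ requires in the worst case:*

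*(i) at least $\exp(c/\varepsilon)$ queries, for pseudomonotone $1$-Lipschitz operators bounded by $1$;*

*(ii) at least $\exp(c/\sqrt\varepsilon)$ queries, for $C^\infty$ operators that satisfy the Minty condition and (A3) with $M=\nu=1$.*

*Proof.* Let $\Theta:[0,\infty)\to[0,1]$ be nondecreasing and $2$-Lipschitz, with $\Theta(0)=0$ and $\Theta=1$ on $[1,\infty)$. Put $\mu=1/(4\log(4n))$. For $s\in\{-1,1\}^n$, define

$$e_i(x)=\exp\frac{1/2-s_ix_i}\mu,\qquad Z_i=\sum_{j\le i}e_j,\qquad p_i=\Theta(Z_i)-\Theta(Z_{i-1}),$$

where $Z_0=0$, and set $Fx=(-s_ip_i(x))_{i=1}^n$. The gap of $F$ at $x$ is

$$\langle Fx,x-s\rangle=\sum_ip_i(x)(1-s_ix_i)\ge0,$$

so the Minty condition holds with $x^*=s$.

Suppose that $s_ix_i\le0$ for some $i$. Then $Z_i(x)>1$ and $\sum_jp_j(x)=1$. The indices with $s_jx_j>3/4$ carry total weight at most $2ne^{-1/(4\mu)}=1/2$. Hence the gap of $F$ at $x$ is at least $1/8$. Moreover, $p_j$ vanishes near $x$ for $j>i$, so the germ of $F$ at $x$ depends only on $s_1,\dots,s_i$.

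Choose $s$ uniformly at random. At each query $x$, reveal the signs up to the first $i$ with $s_ix_i\le0$, or all signs if there is no such $i$. The revealed signs determine the answer. Each new sign ends the process with conditional probability at least $1/2$, so a query reveals at most two new signs in expectation.

Count the output as one more query. A gap below $1/8$ forces all $n$ signs to be revealed. By Markov's inequality, this has probability at most $2(N+1)/n$ after $N$ queries. Success with probability $1/2$ therefore requires

$$N\ge n/4-1. \tag{4.1}$$

*Case (i).* Take $\Theta(t)=\min\{1,t\}$. Then $p_i=\lambda_ie_i$, where $\lambda(x)$ has the form $(1,\dots,1,\theta,0,\dots,0)$ with $0\le\theta\le1$. Any two such vectors are comparable coordinatewise. Put $m(x)=\sum_ip_i(x)\le1$, and note that $m(x)=1$ unless $\lambda(x)=(1,\dots,1)$. Since $\log t\le t-1$,

$$\langle Fx,y-x\rangle=\mu\sum_ip_i(x)\log\frac{e_i(y)}{e_i(x)}\le\mu\Bigl(\sum_i\lambda_i(x)e_i(y)-m(x)\Bigr).$$

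If pseudomonotonicity failed at $x,y$, we would have

$$\sum_i\lambda_i(x)e_i(y)\ge m(x),\qquad\sum_i\lambda_i(y)e_i(x)>m(y).$$

If $\lambda(x)=\lambda(y)$, these inequalities read $m(y)\ge m(x)>m(y)$. If $\lambda(x)\le\lambda(y)$ and the two differ, the first gives $m(y)>m(x)=1$. In the remaining case, the second gives $m(x)>m(y)=1$. All three are impossible, so $F$ is pseudomonotone.

The map $F$ is piecewise smooth, with $\|F'(x)h\|_1\le2\mu^{-1}\|h\|_\infty$. Thus $A=c_0\mu F$ belongs to class (i) for a small absolute constant $c_0$. Take the largest $n$ with $c_0\mu/8>\varepsilon$ and apply (4.1).

*Case (ii).* Fix a $C^\infty$ choice of $\Theta$ and write

$$p_i=\int_0^1\Theta'(Z_{i-1}+te_i)\,e_i\,dt .$$

In the norm $\|\cdot\|_\infty$, the $k$-th derivatives of $e_i$ and of $Z_{i-1}+te_i$ are bounded by $\mu^{-k}$ times the functions themselves. All derivatives of $\Theta$ vanish on $[1,\infty)$. Hence, for $k=0,1,2$ and an absolute constant $c_1$,

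$$\sum_i\|p_i^{(k)}(x)\|\le c_1\mu^{-k}\sum_i\int_0^1\mathbf 1_{\{Z_{i-1}+te_i\le1\}}\,e_i\,dt\le c_1\mu^{-k}.$$

Thus $A=c_0\mu^2F$ belongs to class (ii) for a small absolute constant $c_0$. Take the largest $n$ with $c_0\mu^2/8>\varepsilon$ and apply (4.1). ∎

After composition with coordinate projections, all these examples lie in the single reflexive space $\bigl(\bigoplus_n\ell_\infty^n\bigr)_{\ell_2}$. In that space, the Lipschitz hypothesis of [5] admits no polynomial bound, whereas a bounded derivative with any positive Hölder exponent does.
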